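\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\tp}{^{\intercal}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}
\title{Asymptotically Optimal Distributed Conditional Stochastic\\ Optimization of Any Depth over Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We consider $n$ agents on a directed network that minimize an average of nested conditional expectations, and we determine the exact asymptotic cost of this task. If each agent may spend $S$ on samples, the local minimax mean squared error is asymptotic to $\sum_j\kappa_j^2/(n^2S)$, where $\kappa_j$ is a sum of one explicit term per level of nesting. The lower bound covers every adaptive sampling scheme, including centralized ones. It is attained by a push-pull method that combines regression, a branching sample and multilevel debiasing. The method is asymptotically normal at every agent and uses $\mathcal O(\log^2S)$ rounds of communication. The conditional laws may depend on the past in any measurable way, and the regression may converge arbitrarily slowly. For nonexpansive layers, the optimal constant is polynomial in the depth.

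\section{Introduction}

Meta-learning, instrumental variable regression and risk measurement lead to the conditional stochastic optimization problem (CSO)
\begin{equation}\label{eq:cso}
\min_{x\in\R^d}\ \E\Big[F\big(\E[G(x;\xi_1,\xi_2)\mid\xi_1];\,\xi_1\big)\Big].
\end{equation}
If neither $G$ nor the law of $\xi_2$ depends on $\xi_1$, this is the stochastic compositional optimization problem (SCO). At a given $x$, the inner expectation of SCO is one unknown vector. That of CSO is an unknown function of $\xi_1$.

The difference matters for both sample average approximation (SAA) and stochastic approximation (SA). For SCO, Dentcheva et al.\ \cite{DPR} prove a central limit theorem for SAA at the usual rate. For CSO with smooth $F$, the SAA bound of Hu et al.\ \cite{HuSAA} is of order $\epsilon^{-3}$ samples for accuracy $\epsilon$. The SA methods for SCO \cite{WFL,CSY} track the inner vector by a moving average, which CSO does not permit, and using an inner minibatch in its place creates a bias \cite{HuBSGD}. Multilevel Monte Carlo removes this bias \cite{HuMLMC,GK}. It has been extended to any depth by Syed and Wang \cite{SW} for estimation and by \c{S}en et al.\ \cite{SHK} for optimization. The latter estimate the gradient with $\mathcal O(\epsilon^{-2})$ samples when the layers have H\"older continuous Hessians. See \cite{Curv} for recent work on adaptive inner sampling. These results concern the order of the cost. Central limit theorems for multilevel SA are also known \cite{Der}, with a covariance that depends on the chosen multilevel estimator.

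Another approach is to learn the inner function by regression \cite{BDM,BHU,ALL}. With a first-order correction, regression yields efficient estimators in semiparametric statistics \cite{DML}, and El Khoury et al.\ \cite{EZK} recently obtained efficient gradient estimators for conditional-moment bilevel problems in this way. This approach requires a rate for the regression error, typically $o(S^{-1/4})$ with $S$ observations. For independent observations, conditions of this kind cannot in general be dropped \cite{RB,BKW}.

Our starting point is the work of Zhao and Liu \cite{ZL} on distributed SCO over directed networks. They combine inner function tracking with the AB/push-pull scheme \cite{XK,PSXN} and show that the averaged iterates are asymptotically normal with covariance
\[
\mathbf H^{-1}(\mathbf S_1+\mathbf S_2)(\mathbf H^{-1})\tp .
\]
Here $\mathbf S_1$ comes from the gradient samples and $\mathbf S_2$ from the samples of the inner function. They also test their method on a CSO model, but one whose inner and outer variables are independent. This raises two questions. Does a formula of this kind survive when the inner law really is conditional? And what is the smallest asymptotic error that any method can have?

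We answer both questions at every depth $D$. Agent $j\in\mathcal V=\{1,\dots,n\}$ has its own process $\xi_1,\dots,\xi_D$ in a standard Borel space, with histories $\xi_{[k]}=(\xi_1,\dots,\xi_k)$ and unknown transition kernels $P_{j,k}(d\xi_k\mid\xi_{[k-1]})$. It knows a regularizer $r_j$ and jointly measurable layers $G_{j,k}(\cdot\,;\xi_{[k]}):\R^{p_k}\to\R^{p_{k-1}}$, where $p_D=d$ and $p_0=1$. The problem is
\begin{equation}\label{model}
\begin{gathered}
\min_{x\in\R^d}h(x):=\frac1n\sum_{j=1}^nh_j(x),\qquad h_j:=r_j+g_{j,0},\\
g_{j,D}(x):=x,\qquad g_{j,k-1}(x):=\E\big[G_{j,k}(g_{j,k}(x);\xi_{[k]})\mid\xi_{[k-1]}\big].
\end{gathered}
\end{equation}
Thus $D=2$ is distributed CSO. An agent may extend any history of length $k-1$ that it has generated by a fresh draw of $\xi_k$, at a price $c_k>0$. Budgets are counted in expectation. Our results are the following.

\begin{itemize}
\item We show that no procedure with budget $S$ per agent has local minimax mean squared error below $(\K+o(1))/S$, where
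\begin{equation}\label{eq:K}
\K:=\frac1{n^2}\sum_{j=1}^n\kappa_j^2,\qquad \kappa_j:=\sum_{k=1}^D\sqrt{c_k}\;\E[\sigma_{j,k}]
\end{equation}
(Theorem \ref{thm:lower}). The variable $\sigma_{j,k}$, defined in (\ref{eq:sigma}), is the conditional standard deviation of the first-order effect of $\xi_k$ on the solution.

\item We give a push-pull method that attains $\K$, uniformly over the local alternatives, and is asymptotically normal at every agent (Theorems \ref{thm:clt} and \ref{thm:unif}). It needs no regularity of the kernels or layers as functions of the history. We know of no earlier exact optimality result for CSO in this generality, even for $n=1$ and $D=2$.

\item The levels contribute additively to (\ref{eq:K}). In particular, $\K=\mathcal O(D^4/n)$ for nonexpansive layers (Section \ref{sec:deep}).
\end{itemize}

The method rests on the following observation. Linearize the layers around a regression fit with $L^2$ error $e$. The remainder of this linearization has an unbiased estimator of cost $\mathcal O(m)$ and second moment $\mathcal O(e^2+m^{-1-\delta})$, for some $\delta>0$ and every integer $m\ge1$. The product of the two tends to zero if $e\to0$ and $m\to\infty$ slowly enough. So the bias of \emph{any} consistent regression can be removed with a vanishing share of the budget, and validation finds a suitable $m$.

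The other ingredients are borrowed. We use the randomized multilevel estimator of \cite{RG,BG}, applied recursively as in \cite{SW,SHK}, and the first-order correction of semiparametric statistics. The sample is placed by Neyman allocation \cite{Ney}, realized through particle splitting \cite{KH}, and the iterates are averaged as in \cite{PJ}. The lower bound combines the van Trees argument \cite{GL} with a submodel in which all sampling actions are equally informative, a device that Armstrong \cite{Arm} uses for adaptive experiments.

Section 2 describes the method and the assumptions. Section 3 contains the analysis and the lower bound. Section 4 evaluates the constant in two cases, and the Appendix constructs the tuning rules.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_s$ for the $L^s$ norm, $\nabla$ for the transposed Jacobian, and $\E_k$ for expectation given $\xi_{[k]}$. The numbers $n,D,p_k$ are fixed. The constant $C$ may change from line to line, and $\poly(t)$ stands for a bound $Ct^C$. A sequence is \emph{negligible} if it is $\mathcal O(t^{-b})$ for every $b$. We often use the inequalities of Burkholder and von Bahr--Esseen \cite{HH,vBE}: if $s>1$ and $X_1,\dots,X_M$ are martingale differences, then
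\begin{equation}\label{eq:mom}
\Big\|\frac1M\sum_{i=1}^MX_i\Big\|_s\le CM^{-\min\{1/2,\,1-1/s\}}\max_i\|X_i\|_s .
\end{equation}

\section{AB-DBG Method}

We first build the gradient estimator of one agent, and omit its index $j$. Let $x^*$ be the solution of (\ref{model}), let $H=\nabla^2h(x^*)$, and let $L\ge1$ be a known Lipschitz constant of the layers.

\paragraph{The gradient as a nested expectation.}
Fix a bounded function $\chi\in C^2(\R)$ that has bounded first and second derivatives and is the identity on $[-2L^D,2L^D]$. It acts on matrices entrywise. For $(z,J)\in\R^{p_k}\times\R^{d\times p_k}$, put
\[
\Phi_1(z,J)=\chi(J)\nabla G_1(z),\qquad \Phi_k(z,J)=\big(G_k(z),\,\chi(J)\nabla G_k(z)\big)\quad(k\ge2),
\]
with the dependence on $\xi_{[k]}$ suppressed. Let $\theta_0=\nabla g_0$ and $\theta_k=(g_k,\nabla g_k)$ for $k\ge1$. Since $\|\nabla g_k\|\le L^D$, the chain rule gives
\begin{equation}\label{eq:theta}
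\theta_D(x)=(x,I_d),\qquad \theta_{k-1}(x)=\E_{k-1}\big[\Phi_k(\theta_k(x))\big].
\end{equation}
With $\theta_k^*=\theta_k(x^*)$ and $\Phi_k'$ the derivative of $\Phi_k$, define
\begin{equation}\label{eq:psi}
\Lambda_0=I_d,\qquad\Lambda_k=\Lambda_{k-1}\Phi_k'(\theta_k^*),\qquad \psi_k=\Lambda_{k-1}\big(\Phi_k(\theta_k^*)-\theta_{k-1}^*\big)\in\R^d .
\end{equation}
Note that $\E_{k-1}\psi_k=0$.

We measure the error by $|WH(x-x^*)|^2$ for a fixed invertible matrix $W$. The choices $W=H^{-1}$, $H^{-1/2}$ and $I_d$ give the squared distance and, to leading order, twice the objective gap and the squared gradient norm. Set
\begin{equation}\label{eq:sigma}
\sigma_k=\big(\E_{k-1}|W\psi_k|^2\big)^{1/2},\qquad
\kappa=\sum_{k=1}^D\sqrt{c_k}\,\E\sigma_k,\qquad
\Sigma=\kappa\sum_{k=1}^D\sqrt{c_k}\,\E\Big[\frac{\psi_k\psi_k\tp}{\sigma_k}\Big],
\end{equation}
with $0/0=0$. Then $\tr(W\Sigma W\tp)=\kappa^2$.

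\paragraph{A multilevel estimator.}
Let $\varphi$ be a function and $Y$ a random input that can be sampled repeatedly. Draw a level $\ell$ that equals $l\ge1$ with probability $\varpi_l=2^{-l}/(l(l+1))$ and equals $0$ otherwise. Put
\[
U[\varphi;Y]=\varphi(Y^0)+1_{\{\ell\ge1\}}\frac{\Delta_\ell}{\varpi_\ell},\qquad
\Delta_l=\varphi\Big(\frac{Y'+Y''}2\Big)-\frac{\varphi(Y')+\varphi(Y'')}2 .
\]
Here $Y^0$ is one copy of $Y$, and $Y',Y''$ are each the mean of $2^{l-1}$ further independent copies. The expected number of copies is $2$.

Let $Y_D=\theta_D(x)$. Given $\xi_{[k-1]}$, generate $Y_{k-1}$ by drawing $\xi_k$ and returning $U[\Phi_k;Y_k]$, where all copies of $Y_k$ start from $\xi_{[k]}$. For every history, the expected cost of $Y_k$ is the number $b_k$ given by $b_D=0$ and $b_{k-1}=c_k+2b_k$.

\paragraph{Surrogates and their remainder.}
A \emph{surrogate} consists of functions $\hat\theta_k(\xi_{[k]})$ and $\hat\sigma_{k+1}(\xi_{[k]})\ge0$ for $0\le k<D$. We always set $\hat\theta_D=\theta_D(x)$. Define $\hat\Lambda_k$ and $\hat\psi_k$ by (\ref{eq:psi}) with $\hat\theta$ in place of $\theta^*$, and let
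\[
R_k(y)=\hat\Lambda_{k-1}\big(\Phi_k(y)-\Phi_k(\hat\theta_k)-\Phi_k'(\hat\theta_k)(y-\hat\theta_k)\big).
\]
For an integer $m\ge1$, draw one path $\xi_{[D]}$ and put
\[
Z_m=\sum_{k=1}^DU[R_k;\bar Y_{k,m}],
\]
where $\bar Y_{k,m}$ is the mean of $m$ copies of $Y_k$ started from $\xi_{[k]}$. The expected cost of $Z_m$ is $w_m=\sum_k(c_k+2mb_k)\le Cm$.

\paragraph{A branching sample.}
Given $\hat\kappa>0$, put $\rho_m=1/(3+\log m)$, $\lambda_0=1$ and
\begin{equation}\label{eq:lambda}
\lambda_k(\xi_{[k-1]})=(1-2\rho_m)\frac{\hat\sigma_k}{\sqrt{c_k}\,\hat\kappa}+\frac{\rho_m}{Dc_k}\qquad(1\le k\le D).
\end{equation}
Grow a tree from the empty history. A node of generation $k-1$ receives a Poisson number of children with mean $\lambda_k/\lambda_{k-1}$, each obtained by a fresh draw of $\xi_k$. Independently, draw a Poisson number of copies $Z_m^{(i)}$ of $Z_m$, with mean $\rho_m/w_m$. The $m$th \emph{candidate} is
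\begin{equation}\label{eq:Psi}
\Psi_m=\hat\theta_0+\sum_{k=1}^D\ \sum_{v\text{ in generation }k}\frac{\hat\psi_k(v)}{\lambda_k(v)}+\frac{w_m}{\rho_m}\sum_iZ_m^{(i)} .
\end{equation}

\begin{algorithm}[h]
\caption{AB/push-pull with Debiased Branching Gradients (AB-DBG)}
\textbf{Require:} deterministic initial points $x_{i,1}$; $y_{i,0}=f_{i,0}=0$; stepsize $\alpha$; weight matrices $\A,\B$; estimates $W_{i,t}$ of $W$; $N_t=\lceil \exp(\sqrt t)\rceil$ and $M_t=\lceil\sqrt{N_t}\rceil$.
\begin{itemize}
\item[1:] \textbf{For} $t=1,\dots,T$, each agent $i$ works at $x=x_{i,t}$ with fresh samples:
\item[2:] \textbf{Fit.} Learn a surrogate. Let $\bar\sigma_k$ be the mean of $\hat\sigma_k$ over $M_t$ new paths, and put $\hat\kappa=1/t+\sum_k\sqrt{c_k}\,\bar\sigma_k$.
\item[3:] \textbf{Validation.} For each $m\le t$, average $\frac12|W_{i,t}(\Psi_m-\Psi_m')|^2$ over $M_t$ pairs of independent copies of $\Psi_m$. Let $\hat m$ minimize this average.
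\item[4:] \textbf{Gradient estimate.} Project the mean of $N_t$ new copies of $\Psi_{\hat m}$ onto the ball of radius $L^D+1$ about $0$. Add $\nabla r_i(x_{i,t})$ to obtain $f_{i,t}$.
\item[5:] \textbf{Tracking and state update.}
\[
y_{i,t}=\sum_j\B_{ij}y_{j,t-1}+f_{i,t}-f_{i,t-1},\qquad x_{i,t+1}=\sum_j\A_{ij}(x_{j,t}-\alpha y_{j,t}).
\]
\item[6:] \textbf{End for. Output} $\hat x_{i,T}=S_T^{-1}\sum_{t\le T}N_tx_{i,t}$, where $S_T=\sum_{t\le T}N_t$.
\end{itemize}
\end{algorithm}

Every negative power of $N_t$ is negligible. We make two assumptions on the problem and one on the tuning.

\begin{ass}[\textbf{Objective function}]\label{ass:obj}
There are $\gamma\in(0,1]$, $q_0>2$ and $\mu>0$ such that:
\begin{itemize}
\item[(a)] For every history, $G=G_{j,k}(\cdot\,;\xi_{[k]})$ satisfies $\|\nabla G\|\le L$, $\|\nabla^2G\|\le L$ and $\|\nabla^2G(z)-\nabla^2G(z')\|\le L|z-z'|^\gamma$. Each $r_j$ satisfies the last two bounds.
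\item[(b)] $\|G_{j,k}(0;\xi_{[k]})\|_{q_0}<\infty$ for all $j,k$.
\item[(c)] $\langle\nabla h(x),x-x^*\rangle\ge\mu|x-x^*|^2$ for all $x$.
\end{itemize}
\end{ass}

The H\"older condition plays the role of the second-order conditions in \cite[Theorem 3]{ZL}, and it also appears in \cite{SHK}. Condition (c) is weaker than strong convexity. It implies that $x^*$ is the only stationary point and that $H\succeq\mu I_d$. The regularizers are present because a function with bounded gradient cannot satisfy (c).

\begin{ass}[\textbf{Weight matrices and networks}]\label{ass:net}
The matrix $\A$ is row stochastic, $\B$ is column stochastic, and both are nonnegative with positive diagonals. Some node is the root of a spanning tree in both of the graphs induced by $\A$ and $\B\tp$.
\end{ass}

This is the network assumption of \cite{ZL,PSXN}. We use only the following consequence, proved in \cite{PSXN}. There are nonnegative vectors $\mathbf u,\mathbf v$ with $\mathbf u\tp\A=\mathbf u\tp$, $\B\mathbf v=\mathbf v$, $\mathbf u\tp\one=\mathbf v\tp\one=n$ and $\mathbf u\tp\mathbf v>0$, and the matrices
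\[
\A_0=\A-\one\mathbf u\tp/n,\qquad \B_0=\B-\mathbf v\one\tp/n
\]
have spectral radius less than one.

\begin{ass}[\textbf{Tuning}]\label{ass:tune}
At iteration $t$, the surrogate and $W_{i,t}$ have expected cost at most $\poly(t)M_t$, whatever the kernels are. Moreover:
\begin{itemize}
\item[(a)] The learner sees $(x_{i,t},W_{i,t})$ and fresh samples, and it returns functions bounded by $t$. Along any deterministic inputs $x_t\to x^*$ and $W_t\to W$,
\[
\E\|\hat\theta_k-\theta_k^*\|_2^2\to0,\qquad \E\|\hat\sigma_k-\sigma_k\|_1\to0 .
\]
The norms are taken over a fresh path with the surrogate held fixed.
\item[(b)] The matrices $W_{i,t}$ are uniformly bounded and are determined before iteration $t$. The sequence $\E\|W_{i,t}-W\|$ is negligible.
\end{itemize}
\end{ass}

Assumption \ref{ass:tune} does not restrict the problem. Part (a) asks for no rate, and a histogram satisfies it for every instance (Lemma \ref{lem:hist}). Part (b) is trivial if $W$ is known, and Lemma \ref{lem:W} provides it for $W=H^{-1}$ and $W=H^{-1/2}$.

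If the agents' vectors are stacked as rows of $n\times d$ matrices, step 5 becomes
\begin{equation}\label{eq:pp}
\mathbf x_{t+1}=\A(\mathbf x_t-\alpha\mathbf y_t),\qquad \mathbf y_{t+1}=\B\mathbf y_t+\mathbf f_{t+1}-\mathbf f_t,\qquad\mathbf y_1=\mathbf f_1 .
\end{equation}

\section{Convergence analysis}

Assumptions \ref{ass:obj} and \ref{ass:net} hold throughout. Lemmas \ref{lem:reg}--\ref{lem:sel} concern the estimator of one agent, and Lemma \ref{lem:pp} concerns the network. Asymptotic normality and optimality follow.

\begin{lem}\label{lem:reg}
The maps $\Phi_k$, $x\mapsto\theta_k(x)$ and $\nabla h_j$ have bounded and $\gamma$-H\"older derivatives, uniformly over almost all histories. Each such map $\varphi$ satisfies
\begin{equation}\label{eq:taylor}
|\varphi(y')-\varphi(y)-\varphi'(y)(y'-y)|\le C|y'-y|^{1+\gamma'}\qquad\text{for all }\gamma'\in[0,\gamma].
\end{equation}
Moreover, $\|\theta_k(x)\|_{q_0}+\|\Phi_k(\theta_k(x))\|_{q_0}\le C(1+|x|)$.
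\end{lem}

\begin{proof}
The entries of $\Phi_k'$ are sums of products of bounded H\"older functions. The claims on $\theta_k$ follow from (\ref{eq:theta}) by downward induction, using differentiation under the integral and the bound $|\Phi_k(y)|\le|G_k(0)|+C(1+|y|)$. This also covers $\nabla h_j=\nabla r_j+\theta_0$. Finally, a bounded $\gamma$-H\"older function is $\gamma'$-H\"older for each $\gamma'\le\gamma$, which gives (\ref{eq:taylor}).
\end{proof}

The next lemma shows that a moment of order greater than two survives each level of nesting.

\begin{lem}\label{lem:ml}
Let $\mathcal G$ be a $\sigma$-field. Let $\varphi$ be a $\mathcal G$-measurable, $C$-Lipschitz map that satisfies (\ref{eq:taylor}), with $\varphi(0)$ integrable. Suppose that the copies of $Y$ are i.i.d.\ with mean $\theta$ given $\mathcal G$, and that $\|Y\|_a<\infty$ for some $a>2$. Then, for $\delta=\min\{\gamma,(a-2)/4\}$,
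\[
\E\big[U[\varphi;Y]\mid\mathcal G\big]=\varphi(\theta),\qquad
\big\|U[\varphi;Y]-\varphi(Y^0)\big\|_{2+\delta}\le C\|Y-\theta\|_a^{1+\delta}.
\]
\end{lem}

\begin{proof}
Put $q=2+\delta$, so that $q(1+\delta)\le a$ and $q(1-\delta)<2$. Expand $\varphi(Y')$ and $\varphi(Y'')$ about the midpoint of $Y'$ and $Y''$. The linear terms cancel, so $|\Delta_l|\le C|Y'-Y''|^{1+\delta}$. By (\ref{eq:mom}),
\[
\E\big|U-\varphi(Y^0)\big|^q=\sum_{l\ge1}\varpi_l^{1-q}\,\E|\Delta_l|^q
\le C\|Y-\theta\|_a^{q(1+\delta)}\sum_{l\ge1}\big(l(l+1)\big)^{q-1}2^{l(q(1-\delta)/2-1)},
\]
and the series converges. Next, $\E[\varphi(Y^0)+\sum_{l\le l'}\Delta_l\mid\mathcal G]$ telescopes to the conditional expectation of $\varphi$ at the mean of $2^{l'}$ copies. Since $\varphi$ is Lipschitz, this tends to $\varphi(\theta)$ as $l'\to\infty$.
\end{proof}

Apply Lemma \ref{lem:ml} successively to $\Phi_D,\dots,\Phi_1$. We obtain an exponent $a\in(2,q_0]$ such that, for all $k$ and all $x$ in any fixed bounded set,
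\begin{equation}\label{eq:Y}
\E_kY_k=\theta_k(x),\qquad\|Y_k\|_a\le C .
\end{equation}
From now on, $\delta=\min\{\gamma,(a-2)/4\}$ and $q=2+\delta$ refer to this $a$.

\begin{lem}\label{lem:cand}
Fix $x$ in a bounded set, a surrogate bounded by $t$, $\hat\kappa\ge1/t$ and $m\le t$. Put
\[
e=\sum_{k=0}^D\|\hat\theta_k-\theta_k^*\|_2,\qquad V_k=\E_k\Big[\sum_{l\ge k}\hat\psi_l\Big].
\]
\begin{itemize}
\item[(i)] $\Psi_m$ has mean $\nabla g_0(x)$, expected cost $\sum_kc_k\E\lambda_k+\rho_m$, and covariance
\[
\Gamma_m=\sum_{k=1}^D\E\Big[\frac{V_kV_k\tp}{\lambda_k}\Big]+\Gamma_m^Z,\qquad\Gamma_m^Z:=\frac{w_m}{\rho_m}\E[Z_mZ_m\tp].
\]
\item[(ii)] $\|\Gamma_m^Z\|\le C(m^{-\delta}+me^2)/\rho_m$.
\item[(iii)] $\|\Psi_m\|_q\le\poly(t)$.
\item[(iv)] $\|\hat\psi_k-\psi_k\|_2+\|V_k-\psi_k\|_2\le C(e+e^{\delta/q})$.
\end{itemize}
\end{lem}

\begin{proof}
(i) By (\ref{eq:theta}) and the definitions of $\hat\psi_k$ and $R_k$, with $\theta_k=\theta_k(x)$,
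\[
\hat\Lambda_{k-1}(\theta_{k-1}-\hat\theta_{k-1})=\E_{k-1}\big[\hat\psi_k+R_k(\theta_k)+\hat\Lambda_k(\theta_k-\hat\theta_k)\big].
\]
Take expectations, sum over $k$ and use $\hat\theta_D=\theta_D$. This gives
\begin{equation}\label{eq:ident}
\nabla g_0(x)=\hat\theta_0+\sum_k\E\hat\psi_k+\sum_k\E R_k(\theta_k).
\end{equation}
The maps $\hat\Lambda_k$ are bounded independently of the surrogate. Hence $R_k$ is $C$-Lipschitz and satisfies (\ref{eq:taylor}), and Lemma \ref{lem:ml} shows that $\E Z_m$ is the last sum in (\ref{eq:ident}). The last term of (\ref{eq:Psi}) is compound Poisson, so it has mean $\E Z_m$, covariance $\Gamma_m^Z$ and expected cost $\rho_m$.

In the tree, the offspring means telescope along each path. Thus, for any integrable function $\varphi$ of the history,
\begin{equation}\label{eq:many}
\E\sum_{v\text{ in generation }k}\varphi(v)=\E\big[\lambda_k\,\varphi(\xi_{[k]})\big].
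\end{equation}
This gives the mean and the cost. Given the first $k$ generations, the double sum in (\ref{eq:Psi}) has conditional expectation
\[
\sum_{l<k}\ \sum_{v\text{ in generation }l}\frac{\hat\psi_l(v)}{\lambda_l(v)}+\sum_{v\text{ in generation }k}\frac{V_k(v)}{\lambda_k(v)} .
\]
This is a martingale in $k$. Given the first $k-1$ generations, its last term is a sum of independent compound Poisson variables, one per parent, with covariances $\E_{k-1}[V_kV_k\tp]/(\lambda_{k-1}\lambda_k)$. By (\ref{eq:many}) for generation $k-1$, the $k$th increment has covariance $\E[V_kV_k\tp/\lambda_k]$.

(ii) Compare $R_k$ at $\bar Y_{k,m}$ and at $\hat\theta_k+\bar Y_{k,m}-\theta_k$. The Lipschitz property and (\ref{eq:taylor}) give
\[
|R_k(\bar Y_{k,m})|\le C|\theta_k-\hat\theta_k|+C|\bar Y_{k,m}-\theta_k|^{1+\delta}.
\]
Also $\|\bar Y_{k,m}-\theta_k\|_a\le Cm^{-1/2}$ by (\ref{eq:mom}) and (\ref{eq:Y}). Lemma \ref{lem:ml} now yields
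\begin{equation}\label{eq:Z}
\|Z_m\|_s\le Cm^{-(1+\delta)/2}+C\sum_k\|\hat\theta_k-\theta_k(x)\|_s\qquad(s=2,q).
\end{equation}
The term $k=D$ of $e$ equals $|x-x^*|$, so for $s=2$ the last sum is at most $Ce$. Since $w_m\le Cm$, (ii) follows.

(iii) The quantities $\lambda_k$, $1/\lambda_k$, $w_m/\rho_m$, $\|\hat\psi_k\|_q$ and $\|Z_m\|_q$ are all at most $\poly(t)$. If $K$ is Poisson with mean at most $\poly(t)$ and is independent of the i.i.d.\ variables $X_i$, then
\[
\E\Big|\sum_{i\le K}X_i\Big|^q\le\E[K^q]\,\E|X_1|^q\le\poly(t)\,\E|X_1|^q .
\]
Apply this conditionally to each of the $D$ generations, and once to the copies of $Z_m$.

(iv) We have
\[
\hat\psi_k-\psi_k=\hat\Lambda_{k-1}\big(\Phi_k(\hat\theta_k)-\Phi_k(\theta_k^*)-\hat\theta_{k-1}+\theta_{k-1}^*\big)+(\hat\Lambda_{k-1}-\Lambda_{k-1})\big(\Phi_k(\theta_k^*)-\theta_{k-1}^*\big).
\]
The first term has $L^2$ norm at most $Ce$. Since $\delta/q\le\gamma$, we have $\|\hat\Lambda_{k-1}-\Lambda_{k-1}\|\le C\sum_l|\hat\theta_l-\theta_l^*|^{\delta/q}$. H\"older's inequality with exponents $2q/\delta$ and $q$ bounds the $L^2$ norm of the second term by $Ce^{\delta/q}$. The bound for $V_k$ follows because $\E_k\sum_{l\ge k}\psi_l=\psi_k$.
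\end{proof}

Validation compares only the traces of weighted covariances. The next lemma shows that this determines the whole covariance matrix in the limit.

\begin{lem}\label{lem:sel}
Suppose that Assumption \ref{ass:tune}(a) holds. Run steps 2 and 3 of iteration $t$ with deterministic inputs $(x_t,W_t)$, where $x_t\to x^*$ and $\|W_t-W\|$ is negligible. Then $\E\|\Gamma_{\hat m}-\Sigma\|\to0$.
\end{lem}

\begin{proof}
Write $\E_\xi$ for integration over a fresh path with the tuning held fixed. By (\ref{eq:lambda}) and $\hat\kappa\ge1/t$, every $m\le t$ satisfies
\begin{equation}\label{eq:cost}
\sum_kc_k\E_\xi\lambda_k+\rho_m\le1+t\sum_k\sqrt{c_k}\,|\bar\sigma_k-\E_\xi\hat\sigma_k| .
\end{equation}
The last term has expectation at most $Ct^2M_t^{-1/2}$, which is negligible. By Assumption \ref{ass:tune}(a), we also have $\hat\kappa\to\kappa$ in probability and $\E e^2\to0$.

\emph{Step 1: the trace.} Let $v_m=\tr(W\Gamma_mW\tp)$, and first fix $m$. Then $1/\lambda_k$ is bounded uniformly in $t$. If $\kappa>0$, then $\|\lambda_k-\lambda_k^\infty\|_1\to0$ in probability, where $\lambda_k^\infty$ is (\ref{eq:lambda}) with $(\sigma_k,\kappa)$ in place of $(\hat\sigma_k,\hat\kappa)$. By Lemma \ref{lem:cand}(iv) and dominated convergence,
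\[
\sum_k\E_\xi\frac{|WV_k|^2}{\lambda_k}\longrightarrow\sum_k\E\frac{\sigma_k^2}{\lambda_k^\infty}\le\frac{\kappa^2}{1-2\rho_m}\qquad\text{in probability}.
\]
If $\kappa=0$, all the $\psi_k$ vanish and the left side tends to $0$. In both cases the left side is at most $C_m(1+e^2)$, so it is uniformly integrable. Together with Lemma \ref{lem:cand}(ii), this gives
\begin{equation}\label{eq:vm}
\limsup_{t\to\infty}\E v_m\le\frac{\kappa^2}{1-2\rho_m}+\frac{Cm^{-\delta}}{\rho_m}.
\end{equation}
By Lemma \ref{lem:cand}(iii) and (\ref{eq:mom}) with $s=q/2$, each validation average differs from $v_m$ in $L^1$ by at most $\poly(t)(M_t^{-\delta/q}+\|W_t-W\|)$. The sum of these errors over $m\le t$ is negligible. Hence $\E v_{\hat m}\le\E v_m+o(1)$ for every fixed $m$. Letting $m\to\infty$ in (\ref{eq:vm}), we get
\begin{equation}\label{eq:trace}
\limsup_{t\to\infty}\E v_{\hat m}\le\kappa^2 .
\end{equation}

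\emph{Step 2: the matrix.} Let $\nu_k=W\psi_k/\sigma_k$, so that $\E_{k-1}|\nu_k|^2\le1$. With the intensities of the candidate $\hat m$, put
\[
X_k=WV_k/\sqrt{\lambda_k},\qquad X_k'=\kappa\sqrt{c_k\lambda_k}\,\nu_k .
\]
Then $v_{\hat m}=\sum_k\E_\xi|X_k|^2+\tr(W\Gamma_{\hat m}^ZW\tp)$, and (\ref{eq:cost}) gives $\sum_k\E|X_k'|^2\le\kappa^2+o(1)$. The intensities cancel in the cross term, so Lemma \ref{lem:cand}(iv) gives
\begin{equation}\label{eq:cross}
\sum_k\E_\xi\big[X_k(X_k')\tp\big]=\kappa\sum_k\sqrt{c_k}\,W\E_\xi[V_k\nu_k\tp]\longrightarrow W\Sigma W\tp\qquad\text{in }L^1 .
\end{equation}
The limit has trace $\kappa^2$. Expanding the square and using (\ref{eq:trace}), we obtain
\[
\sum_k\E|X_k-X_k'|^2+\E\tr(W\Gamma_{\hat m}^ZW\tp)\le\kappa^2-2\kappa^2+\kappa^2+o(1)=o(1).
\]
Thus $\Gamma_{\hat m}^Z\to0$ in $L^1$. By the Cauchy--Schwarz inequality, $X_k'$ may be replaced by $X_k$ on the left of (\ref{eq:cross}). Hence $W\Gamma_{\hat m}W\tp\to W\Sigma W\tp$ in $L^1$, and the claim follows because $W$ is invertible.
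\end{proof}

We turn to the network. The next lemma is deterministic. Its first part is a perturbed form of the linear convergence argument in \cite{XK,PSXN}. Its second part shows that, to first order, the network contributes only telescoping terms.

\begin{lem}\label{lem:pp}
In (\ref{eq:pp}), let $f_{j,t}=\nabla h_j(x_{j,t})+\epsilon_{j,t}$ with arbitrary errors, and let $\bar\epsilon_t=\frac1n\sum_j\epsilon_{j,t}$. There is $\alpha_0>0$, depending only on $\mu$, the network and the Lipschitz constants of the $\nabla h_j$, with the following property. For $0<\alpha\le\alpha_0$ there is $\varrho\in(0,1)$ such that, with $\beta_t=\varrho^t+\sum_{s\le t}\varrho^{t-s}|\boldsymbol\epsilon_s|$ and for every $i$:
\begin{itemize}
\item[(i)] $|x_{i,t}-x^*|\le C\beta_t$;
\item[(ii)] there are vectors $\zeta_{i,t}$ with $|\zeta_{i,t}|\le C\beta_t$ and
\[
\big|H(x_{i,t}-x^*)+\bar\epsilon_t-(\zeta_{i,t}-\zeta_{i,t+1})\big|\le C\beta_t^{q/2}.
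\]
\end{itemize}
\end{lem}

\begin{proof}
Put $\bar x_t=\mathbf u\tp\mathbf x_t/n$ and $\bar f_t=\one\tp\mathbf f_t/n=\one\tp\mathbf y_t/n$. Let $\tilde{\mathbf x}_t=\mathbf x_t-\one\bar x_t$, $\tilde{\mathbf y}_t=\mathbf y_t-\mathbf v\bar f_t$, $\mathbf P=I_n-\mathbf v\one\tp/n$ and $\alpha'=\alpha\mathbf u\tp\mathbf v/n$. Then
\begin{align}
\tilde{\mathbf y}_{t+1}&=\B_0\tilde{\mathbf y}_t+\mathbf P(\mathbf f_{t+1}-\mathbf f_t),\label{eq:r1}\\
\bar x_{t+1}&=\bar x_t-\alpha'\bar f_t-\alpha\mathbf u\tp\tilde{\mathbf y}_t/n,\label{eq:r2}\\
\tilde{\mathbf x}_{t+1}&=\A_0\tilde{\mathbf x}_t-\alpha\A_0(\tilde{\mathbf y}_t+\mathbf v\bar f_t).\label{eq:r3}
\end{align}

(i) Choose norms in which $\A_0$ and $\B_0$ contract by a factor $\tau<1$. Let $e_t^x$ and $e_t^y$ be the corresponding norms of $\tilde{\mathbf x}_t$ and $\tilde{\mathbf y}_t$. Put $e_t^0=|\bar x_t-x^*|$, $E_t=e_t^0+e_t^x+e_t^y$ and $\eta_t=|\boldsymbol\epsilon_t|+|\boldsymbol\epsilon_{t+1}|$. We have
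\[
|\bar f_t-\nabla h(\bar x_t)|\le C(e_t^x+\eta_t),\qquad|\mathbf y_t|\le C(E_t+\eta_t),\qquad|\mathbf x_{t+1}-\mathbf x_t|\le C(e_t^x+\alpha|\mathbf y_t|).
\]
Assumption \ref{ass:obj}(c) gives $|x-\alpha'\nabla h(x)-x^*|^2\le(1-2\mu\alpha'+C\alpha'^2)|x-x^*|^2$. So there are $c,C_1>0$, independent of $\alpha$, such that for small $\alpha$,
\begin{align*}
e_{t+1}^0&\le(1-c\alpha)e_t^0+C_1\alpha(e_t^x+e_t^y)+C_1\eta_t,\\
e_{t+1}^x&\le\tau e_t^x+C_1\alpha E_t+C_1\eta_t,\\
e_{t+1}^y&\le\tau e_t^y+C_1e_t^x+C_1\alpha E_t+C_1\eta_t .
\end{align*}
Let $s_1=(1-\tau)/(2C_1)$, $s_2=c/(2C_1(1+s_1))$ and $\mathcal E_t=e_t^0+s_2(e_t^x+s_1e_t^y)$. Then
\[
\mathcal E_{t+1}\le\Big(1-\frac{c\alpha}2\Big)e_t^0+\Big(\frac{1+\tau}2+C\alpha\Big)s_2(e_t^x+s_1e_t^y)+C\eta_t .
\]
For small $\alpha$, this is at most $\varrho\mathcal E_t+C\eta_t$ with $\varrho=1-c\alpha/2$. Since $\mathcal E_1\le C(1+|\boldsymbol\epsilon_1|)$, we get $E_t\le C\beta_t$, and (i) follows.

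(ii) Call a sequence \emph{telescoping} if it equals $\zeta_t-\zeta_{t+1}$ with $|\zeta_t|\le C\beta_t$. Let $\mathbf f^*$ have rows $\nabla h_j(x^*)$. By the above, $\tilde{\mathbf y}_t$, $\mathbf f_t-\mathbf f^*$, $\bar x_t-x^*$ and $\tilde{\mathbf x}_t$ are bounded by $C\beta_t$, so their increments are telescoping. Rewrite (\ref{eq:r1}) as
\[
(I_n-\B_0)\tilde{\mathbf y}_t=\tilde{\mathbf y}_t-\tilde{\mathbf y}_{t+1}+\mathbf P(\mathbf f_{t+1}-\mathbf f_t).
\]
As $I_n-\B_0$ is invertible, $\tilde{\mathbf y}_t$ is telescoping. By (\ref{eq:r2}), so is $\bar f_t$. By (\ref{eq:r3}) and the invertibility of $I_n-\A_0$, so is $\tilde{\mathbf x}_t$. Finally, (\ref{eq:taylor}) with $\gamma'=\delta/2$ gives
\[
\bar f_t=H(x_{i,t}-x^*)+\frac1n\sum_j\nabla^2h_j(x^*)(\tilde x_{j,t}-\tilde x_{i,t})+\bar\epsilon_t+\mathcal O(\beta_t^{q/2}),
\]
which proves (ii).
\end{proof}

From now on we fix $\alpha\le\alpha_0$, where $\alpha_0$ is computed with $\mu/4$ in place of $\mu$. The extra margin is used in Theorem \ref{thm:unif}. Let $\kappa_j$ and $\Sigma_j$ be the quantities (\ref{eq:sigma}) of agent $j$, and put $\bar\Sigma=n^{-2}\sum_j\Sigma_j$. Then $\tr(W\bar\Sigma W\tp)=\K$.

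\begin{thm}\label{thm:clt}
Under Assumptions \ref{ass:obj}--\ref{ass:tune}, $T$ iterations of AB-DBG cost each agent at most $(1+o(1))S_T$ in expectation, and $T\le\log^2S_T$. For every $i\in\mathcal V$,
\[
\sqrt{S_T}\,(\hat x_{i,T}-x^*)\stackrel d\longrightarrow N\big(0,\,H^{-1}\bar\Sigma H^{-1}\big),\qquad
S_T\,\E\big|WH(\hat x_{i,T}-x^*)\big|^2\longrightarrow\K .
\]
\end{thm}

\begin{proof}
By (\ref{eq:cost}), iteration $t$ has expected cost at most $(1+o(1))N_t+\poly(t)M_t=(1+o(1))N_t$. Also $S_T\ge\exp(\sqrt T)$. This proves the first sentence.

\emph{Step 1: a crude bound.} Let $\epsilon_{j,t}^\circ$ be the error of the batch mean in step 4 before projection, and let $\epsilon_{j,t}$ be its error afterwards. Since $|\nabla g_{j,0}|\le L^D$, the two errors agree when $|\epsilon_{j,t}^\circ|\le1$. Therefore
\begin{equation}\label{eq:proj}
|\epsilon_{j,t}|\le\min\{2L^D+1,\,|\epsilon_{j,t}^\circ|\},\qquad|\epsilon_{j,t}-\epsilon_{j,t}^\circ|\le2|\epsilon_{j,t}^\circ|^{q/2}.
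\end{equation}
By Lemma \ref{lem:pp}(i), all iterates lie in a deterministic bounded set, so Lemma \ref{lem:cand} applies. The inequality $\sqrt t-\sqrt s\le\sqrt{t-s}$ implies
\begin{equation}\label{eq:conv}
\varrho^t+\sum_{s\le t}\varrho^{t-s}N_s^{-1/2}\le CN_t^{-1/2}.
\end{equation}
From Lemma \ref{lem:cand}(i) and (iii), together with (\ref{eq:mom}) and (\ref{eq:conv}), we get
\begin{equation}\label{eq:crude}
\|\epsilon_{j,t}^\circ\|_q+\|\beta_t\|_q+\|x_{j,t}-x^*\|_q\le\poly(t)N_t^{-1/2}.
\end{equation}
In this proof the norms are taken over all the randomness.

\emph{Step 2: the covariances.} Let $\Gamma_{j,t}$ be the conditional covariance of the candidate that agent $j$ selects at iteration $t$. By (\ref{eq:crude}), Assumption \ref{ass:tune}(b) and Markov's inequality, $(x_{j,t},W_{j,t})$ lies in a ball of negligible radius about $(x^*,W)$, except on an event of negligible probability. Lemma \ref{lem:sel} holds along every sequence of inputs in these balls, hence uniformly over them. On the exceptional event, $\|\Gamma_{j,t}\|\le\poly(t)$. Thus
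\begin{equation}\label{eq:Gam}
\E\|\Gamma_{j,t}-\Sigma_j\|\to0 .
\end{equation}
In particular, $\E|\epsilon_{j,t}^\circ|^2=\tr(\E\Gamma_{j,t})/N_t\le C/N_t$. By (\ref{eq:conv}), $\|\beta_t\|_2\le CN_t^{-1/2}$.

\emph{Step 3: linearization.} Multiply the expansion of Lemma \ref{lem:pp}(ii) by $N_t$ and sum over $t\le T$. With $N_0=0$, summation by parts gives
\[
\Big\|\sum_{t\le T}N_t(\zeta_{i,t}-\zeta_{i,t+1})\Big\|_2\le C\sum_{t\le T}\frac{N_t-N_{t-1}}{\sqrt{N_t}}+C\sqrt{N_T}\le C\sqrt{N_T}.
\]
This is $o(\sqrt{S_T})$, because $N_{t+1}/N_t\to1$. By (\ref{eq:proj}) and (\ref{eq:crude}), the terms $\beta_t^{q/2}$ and $\epsilon_{j,t}-\epsilon_{j,t}^\circ$ contribute at most $\poly(T)N_T^{1/2-\delta/4}=o(\sqrt{S_T})$ in $L^2$. Hence
\begin{equation}\label{eq:lin}
\big\|\sqrt{S_T}\,H(\hat x_{i,T}-x^*)+\mathcal M_T\big\|_2\to0,\qquad\mathcal M_T:=\frac1{n\sqrt{S_T}}\sum_{t\le T}\sum_jN_t\epsilon_{j,t}^\circ .
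\end{equation}

\emph{Step 4: the limit.} Within each iteration, reveal the tuning first and then the copies of step 4 one at a time. Then $\mathcal M_T$ is a sum of $nS_T$ martingale differences. Their conditional covariances add up to
\[
\frac1{n^2S_T}\sum_{t\le T}N_t\sum_j\Gamma_{j,t},
\]
which tends to $\bar\Sigma$ in $L^1$ by (\ref{eq:Gam}). Their $q$th moments add up to at most $\poly(T)S_T^{1-q/2}\to0$. The martingale central limit theorem \cite[Corollary 3.1]{HH} gives $\mathcal M_T\stackrel d\to N(0,\bar\Sigma)$. Also $\E[\mathcal M_T\mathcal M_T\tp]\to\bar\Sigma$. Both limits in the theorem now follow from (\ref{eq:lin}).
\end{proof}

The limit in Theorem \ref{thm:clt} does not depend on the network, the learner or the multilevel estimator. To show that $\K$ cannot be improved, we perturb the kernels. A \emph{score family} $s$ consists of bounded measurable functions $s_{j,k}(\xi_{[k]})\in\R^d$ that have mean zero under $P_{j,k}(\cdot\mid\xi_{[k-1]})$ for every history. For small $\omega\in\R^d$, set
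\[
dP_{j,k}^\omega=(1+\omega\tp s_{j,k})\,dP_{j,k}.
\]
The layers stay the same. We write $h^\omega$ and $\E^\omega$ for the resulting objective and expectation.

\begin{lem}\label{lem:tilt}
For all small $\omega$, the perturbed problem satisfies Assumption \ref{ass:obj} with $\mu/4$ in place of $\mu$ and with uniformly bounded moments. Its solution $x^\omega$ satisfies $\|\nabla^2h^\omega(x^\omega)-H\|\le C|\omega|^\gamma$ and
\[
H(x^\omega-x^*)=-Q\omega+\mathcal O(|\omega|^{1+\gamma}),\qquad Q:=\frac1n\sum_{j,k}\E[\psi_{j,k}s_{j,k}\tp].
\]
\end{lem}

\begin{proof}
Part (a) of the assumption is unchanged, and part (b) holds because the densities are bounded. For one agent, (\ref{eq:theta}) gives
\begin{equation}\label{eq:tilt}
\theta_{k-1}^\omega-\theta_{k-1}=\E_{k-1}\big[(1+\omega\tp s_k)\big(\Phi_k(\theta_k^\omega)-\Phi_k(\theta_k)\big)\big]+\E_{k-1}\big[(\omega\tp s_k)\big(\Phi_k(\theta_k)-\theta_{k-1}\big)\big].
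\end{equation}
By downward induction, $\|\theta_k^\omega(x)-\theta_k(x)\|_2\le C|\omega|(1+|x|)$. Now take $x=x^*$, multiply (\ref{eq:tilt}) by $\Lambda_{k-1}$ and use (\ref{eq:taylor}):
\[
\E[\Lambda_{k-1}(\theta_{k-1}^\omega-\theta_{k-1})]=\E[\Lambda_k(\theta_k^\omega-\theta_k)]+\E[\psi_ks_k\tp]\,\omega+\mathcal O(|\omega|^{1+\gamma}).
\]
Summing over $k$ and averaging over the agents, we get $\nabla h^\omega(x^*)=Q\omega+\mathcal O(|\omega|^{1+\gamma})$.

The derivatives in $x$ obey $(\theta_{k-1}^\omega)'=\E_{k-1}[(1+\omega\tp s_k)\Phi_k'(\theta_k^\omega)(\theta_k^\omega)']$, and all the factors are bounded. A second induction, in $L^1$, gives $\|\nabla^2h^\omega(x)-\nabla^2h(x)\|\le C|\omega|^\gamma$ for $|x-x^*|\le1$. So for small $\omega$, the function $h^\omega$ is $\mu/2$-strongly convex on a fixed ball about $x^*$. It therefore has a stationary point $x^\omega$ in that ball, with $|x^\omega-x^*|\le C|\omega|$. The Hessian bound follows, and expanding $\nabla h^\omega(x^\omega)=0$ about $x^*$ gives the formula for $x^\omega$.

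Part (c) holds inside the ball by strong convexity. Outside it, for small $\omega$,
\[
\langle\nabla h^\omega(x),x-x^\omega\rangle\ge\mu|x-x^*|^2-C|\omega|(1+|x|)^2\ge\tfrac\mu4|x-x^\omega|^2 .\qedhere
\]
\end{proof}

A \emph{procedure} sees all past draws of all agents and may randomize. At each step it chooses an agent, a level $k$ and any history of length $k-1$, and it obtains one draw from the corresponding kernel. Eventually it stops and returns a point $\hat x$. It may know everything about the problem except $\omega$. Define the normalized local minimax risk
\[
\mathcal R(s,R,S)=\inf\ \sup_{|\omega|\le R/\sqrt S}\ S\,\E^\omega\big|WH(\hat x-x^\omega)\big|^2 .
\]
The infimum is over all procedures under which each agent has expected cost at most $S$ for all $|\omega|\le R/\sqrt S$.

\begin{thm}\label{thm:lower}
Under Assumption \ref{ass:obj},
\[
\sup_s\ \liminf_{R\to\infty}\ \liminf_{S\to\infty}\ \mathcal R(s,R,S)\ge\K .
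\]
\end{thm}

\begin{proof}
We may assume that $\K>0$. Let $\nu_{j,k}=W\psi_{j,k}/\sigma_{j,k}$, taken to be zero after histories with $\sigma_{j,k}\notin(0,\infty)$. For $b>0$, put
\[
s_{j,k}=\kappa_j\sqrt{c_k}\,\Big(\nu_{j,k}1_{\{|\nu_{j,k}|\le b\}}-\E_{k-1}\big[\nu_{j,k}1_{\{|\nu_{j,k}|\le b\}}\big]\Big).
\]
Then $\E_{k-1}|s_{j,k}|^2\le\kappa_j^2c_k$ for every history. Since $\E_{k-1}\psi_{j,k}=0$, monotone convergence gives
\begin{equation}\label{eq:trQ}
\tr(WQ)\longrightarrow\frac1n\sum_j\kappa_j\sum_k\sqrt{c_k}\,\E\sigma_{j,k}=n\K\qquad(b\to\infty).
\end{equation}

Fix $b$, $R$ and an admissible procedure. It stops almost surely under each $\omega$ considered. Let $s^{(1)},s^{(2)},\dots$ be the scores of its draws. Relative to $\omega=0$, its transcript has density $\mathcal L_\omega=\prod_i(1+\omega\tp s^{(i)})$, and
\[
\nabla_\omega\log\mathcal L_\omega=\sum_i\frac{s^{(i)}}{1+\omega\tp s^{(i)}} .
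\]
Under $\E^\omega$ the summands are martingale differences. A draw by agent $j$ at level $k$ has conditional second moment at most $\kappa_j^2c_k/(1-C|\omega|)$, which is proportional to its price. Therefore, however the draws are chosen,
\begin{equation}\label{eq:fisher}
\E^\omega|\nabla_\omega\log\mathcal L_\omega|^2\le\frac{S\sum_j\kappa_j^2}{1-C|\omega|}=(1+o(1))\,n^2\K S .
\end{equation}

Give $\omega$ the prior density $\pi(\omega)\propto(1-S|\omega|^2/R^2)_+^2$. It satisfies $\int|\nabla\pi|^2/\pi\le CS/R^2$. Put $\hat a=-WH(\hat x-x^*)$. For each transcript, integration by parts gives
\[
\int\big\langle\hat a-WQ\omega,\,\nabla_\omega(\pi\mathcal L_\omega)\big\rangle\,d\omega=\tr(WQ)\int\pi\mathcal L_\omega\,d\omega .
\]
Integrate over transcripts, and apply the Cauchy--Schwarz inequality and (\ref{eq:fisher}). In $L^2$ of the joint law of $\omega$ and the transcript, we obtain
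\[
\tr(WQ)\le\sqrt S\,\|\hat a-WQ\omega\|_2\,\big(n\sqrt\K+o(1)+C/R\big).
\]
By Lemma \ref{lem:tilt}, $|\hat a-WQ\omega|\le|WH(\hat x-x^\omega)|+o(S^{-1/2})$. None of the error terms depends on the procedure, so
\[
\liminf_{S\to\infty}\mathcal R(s,R,S)\ge\bigg(\frac{\tr(WQ)}{n\sqrt\K+C/R}\bigg)^2 .
\]
Let $R\to\infty$, then let $b\to\infty$ and use (\ref{eq:trQ}).
\end{proof}

Theorem \ref{thm:clt} concerns one instance, while Theorem \ref{thm:lower} concerns a neighborhood of it. The last theorem shows that the two match.

\begin{thm}\label{thm:unif}
Let Assumptions \ref{ass:obj}--\ref{ass:tune} hold. Suppose that $W_{i,t}=W$, or that $W_{i,t}$ is constructed as in Lemma \ref{lem:W}. Then, for every score family $s$, every $R$ and every $i\in\mathcal V$,
\[
\sup_{|\omega|\le R/\sqrt{S_T}}\Big|S_T\,\E^\omega\big|WH(\hat x_{i,T}-x^\omega)\big|^2-\K\Big|\longrightarrow0 ,
\]
and the expected cost of each agent is at most $(1+o(1))S_T$ uniformly over these $\omega$. Consequently, Theorem \ref{thm:lower} holds with equality, and AB-DBG is locally asymptotically minimax.
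\end{thm}

\begin{proof}
By Lemma \ref{lem:tilt}, the cost bound and Step 1 in the proof of Theorem \ref{thm:clt} hold under $\E^\omega$, with $x^\omega$ in place of $x^*$ and with uniform constants. If $t\le T$ and $|\omega|\le R/\sqrt{S_T}$, then $|\omega|\le R/\sqrt{N_t}$. We claim that
\begin{equation}\label{eq:claim}
\sup_{|\omega|\le R/\sqrt{N_t}}\|\E^\omega\Gamma_{j,t}-\Sigma_j\|\to0\qquad(t\to\infty).
\end{equation}

For such $\omega$, the distance $|x^\omega-x^*|$ is negligible. As in Step 2, $(x_{j,t},W_{j,t})$ lies in a ball of negligible radius about $(x^*,W)$, except with negligible probability, and this is uniform in $\omega$. Condition on a value in this ball. The expectation of $\Gamma_{j,t}$ is then that of $\frac12(\Psi-\Psi')(\Psi-\Psi')\tp$, where $\Psi,\Psi'$ are two copies of the selected candidate.

The tuning and these two copies use at most $\poly(t)M_t$ draws in expectation. By the chain rule for relative entropy, their laws under $0$ and $\omega$ have divergence at most $|\omega|^2\poly(t)M_t$, which is negligible. By Pinsker's inequality, their total variation distance is negligible too. Under both laws $\|\Psi\|_q\le\poly(t)$, so H\"older's inequality shows that the two expectations differ by a negligible amount. Now Lemma \ref{lem:sel} gives (\ref{eq:claim}).

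The bound $\|\beta_t\|_2\le CN_t^{-1/2}$, Step 3 and the limit of $\E[\mathcal M_T\mathcal M_T\tp]$ use (\ref{eq:Gam}) only through $\E\Gamma_{j,t}$. By (\ref{eq:claim}), they hold uniformly in $\omega$, with $\nabla^2h^\omega(x^\omega)=H+o(1)$ in place of $H$. This proves the displayed limit. Finally, $S_{T+1}/S_T\to1$, so every large budget $S$ admits a $T$ with $S_T=(1-o(1))S$. Hence $\limsup_S\mathcal R(s,R,S)\le\K$.
\end{proof}

We note the scope of these theorems. They are asymptotic for a fixed instance, network and depth. How fast the constant is approached depends on the learner, and we claim no rate for it. The lower bound perturbs each kernel after every history. It therefore does not apply to a smaller model, such as SCO, in which the levels are known in advance to be independent.

\section{Examples}

\subsection{Conditional stochastic optimization}

Consider (\ref{eq:cso}), and write $g=\E[G(x^*;\xi_1,\xi_2)\mid\xi_1]$. Formula (\ref{eq:psi}) becomes
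\[
\psi_1=\nabla g\nabla F(g)-\E[\nabla g\nabla F(g)],\qquad
\psi_2=(\nabla G-\nabla g)\nabla F(g)+\nabla g\nabla^2F(g)(G-g).
\]
The sum of $\psi_1$ and the first term of $\psi_2$ is the gradient noise behind the matrix $\mathbf S_1$ of \cite{ZL}. The last term is the conditional counterpart of the noise behind $\mathbf S_2$. So conditioning adds no new source of first-order error. The optimal constant of an agent is
\[
\kappa^2=\Big(\sqrt{c_1\,\E|W\psi_1|^2}+\E\sqrt{c_2\,\E[|W\psi_2|^2\mid\xi_1]}\Big)^2 .
\]
If $\sigma_1>0$, the ideal allocation gives the scenario $\xi_1$ an average of $\sqrt{c_1/c_2}\,\sigma_2(\xi_1)/\sigma_1$ inner draws. This number does not grow with the budget, and it may be less than one.

\subsection{Deep nests}\label{sec:deep}

At any depth, the Cauchy--Schwarz inequality and the orthogonality of the $\psi_k$ give
\[
\kappa^2\le(c_1+\dots+c_D)\,\E|W(\psi_1+\dots+\psi_D)|^2 .
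\]
The right side is the constant of the first-order corrected estimator on independent paths when its regression functions are exact. AB-DBG does at least as well, without assuming that these functions can be learned at any rate.

Suppose now that $c_k=1$, $\|\nabla G_k\|\le1$ and $\E|G_k(g_k)-g_{k-1}|^2\le V$ at $x^*$, for all agents and levels. Then $\|\nabla g_k\|\le1$, and for $k\ge2$,
\[
\Phi_k'(\theta_k^*)(z,J)=\big(\nabla G_k\tp z,\ J\nabla G_k+\nabla g_k\nabla^2G_k[z]\big).
\]
For $k=1$ only the second component is present. Each layer leaves $|z|$ no larger and increases $\|J\|$ by at most $L|z|$. Hence $|\psi_k|\le2+(k-1)L|G_k(g_k)-g_{k-1}|$. With $W=H^{-1}$, Theorem \ref{thm:clt} yields
\[
\lim_{T\to\infty}S_T\,\E|\hat x_{i,T}-x^*|^2\le\frac1{n\mu^2}\Big(2D+\frac{L\sqrt V}2D(D-1)\Big)^2 .
\]
One copy of the recursive estimator $Y_0$ costs $2^D-1$ on average, but this exponential factor does not enter the leading term.

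\section*{Appendix}

We show that Assumption \ref{ass:tune} can always be met. For each $k$, fix nested finite partitions $\mathcal P_{k,t}$ of the histories of length $k$ that have at most $t$ cells and together generate the Borel $\sigma$-field. Such partitions exist on every standard Borel space. The \emph{histogram} of a response, clipped at $b$, assigns to each cell the sample mean of the response in that cell, projected onto the ball of radius $b$. Empty cells receive $0$.

Given $(x_t,W_t)$, the learner draws $M_t$ paths, and one copy of each $Y_k$ along each path. It lets $\hat\theta_k$ be the histogram of $Y_k$ on $\mathcal P_{k,t}$, clipped at $t$. It then draws $M_t$ new paths and lets $\hat\sigma_k^2$ be the histogram of $|W_t\hat\psi_k|^2$ on $\mathcal P_{k-1,t}$, clipped at $t^2$. The expected cost is $CM_t$.

\begin{lem}\label{lem:hist}
Under Assumption \ref{ass:obj}, this learner satisfies Assumption \ref{ass:tune}(a).
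\end{lem}

\begin{proof}
Let $X$ be a response with $\|X\|_s\le\poly(t)$ for some $s\in(1,2]$, and write $M=M_t$. We first show that the expected squared $L^2$ distance between its clipped histogram and its clipped population cell means is negligible. Both are bounded by $t^2$, so the cells of probability below $M^{-1/2}$ contribute at most $\poly(t)M^{-1/2}$. Any other cell has a binomial count $K$ with
\[
\mathbb P(K=0)\le\exp(-\sqrt M),\qquad\E\big[K^{1-s}1_{\{K\ge1\}}\big]\le\big(2M^{-1/2}\big)^{s-1}.
\]
Given $K\ge1$, inequality (\ref{eq:mom}) bounds the $s$th moment of the error in this cell by $CK^{1-s}\E[|X|^s\mid\text{cell}]$. After clipping, the squared error is at most $\poly(t)$ times its $s$th power. Weighting the cells by their probabilities and summing proves the claim.

Apply the claim to $X=Y_k$ with $s=2$. The population cell means are $\E[\theta_k(x_t)\mid\mathcal P_{k,t}]$. They tend to $\theta_k^*$ in $L^2$ by Lemma \ref{lem:reg} and the martingale convergence theorem. Clipping at $t\to\infty$ preserves this limit. Hence $\E\|\hat\theta_k-\theta_k^*\|_2^2\to0$.

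Lemma \ref{lem:cand}(iv) now gives $\E\|\hat\psi_k-\psi_k\|_2^2\to0$, and so $\E\big\||W_t\hat\psi_k|^2-|W\psi_k|^2\big\|_1\to0$. Apply the claim, given $\hat\theta$, to $X=|W_t\hat\psi_k|^2$ with $s=q/2$. Since $\E[|W\psi_k|^2\mid\mathcal P_{k-1,t}]\to\sigma_k^2$ in $L^1$, we obtain $\E\|\hat\sigma_k^2-\sigma_k^2\|_1\to0$. The inequality $|\hat\sigma_k-\sigma_k|^2\le|\hat\sigma_k^2-\sigma_k^2|$ finishes the proof.
\end{proof}

\begin{lem}\label{lem:W}
Let $W=H^{-1}$ or $W=H^{-1/2}$, and let $\mu$ be known. Under Assumptions \ref{ass:obj} and \ref{ass:net}, the agents can meet Assumption \ref{ass:tune}(b) with no additional rounds of communication. For every score family and every $R$, the sequence $\sup_{|\omega|\le R/\sqrt{N_t}}\E^\omega\|W_{i,t}-W\|$ is negligible.
\end{lem}

\begin{proof}
At iteration $t$, agent $j$ averages $M_t$ copies of $Y_0$ at $x_{j,t}$, and also at the $d$ points obtained by shifting one coordinate by $M_t^{-1/4}$. It adds the forward differences to $\nabla^2r_j(x_{j,t})$ and obtains a matrix $\hat H_{j,t}$. The expected cost is $CM_t$. By Lemma \ref{lem:reg} and (\ref{eq:Y}),
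\[
\E|\hat H_{j,t}-\nabla^2h_j(x^*)|\le C\big(M_t^{-1/4}+M_t^{-\gamma/4}+\E|x_{j,t}-x^*|^\gamma\big).
\]
This is negligible by (\ref{eq:crude}), whose proof does not depend on how $\hat m$ is selected.

The agents run a second copy of (\ref{eq:pp}), with its own small stepsize, on matrix variables $X_{j,t}$ with the inputs $X_{j,t}-\hat H_{j,t}$. These inputs are inexact gradients of the functions $\frac12|X-\nabla^2h_j(x^*)|^2$, whose average is minimized at $H$. By Lemma \ref{lem:pp}(i), $\E|X_{i,t}-H|$ is negligible. Moreover, $X_{i,t}$ depends only on the iterations before $t$.

To obtain $W_{i,t}$, symmetrize $X_{i,t}$, raise its eigenvalues to at least $\mu/4$, and take the inverse or the inverse square root. This map is bounded, is smooth near $H$, and sends $H$ to $W$. Hence $\|W_{i,t}-W\|\le C|X_{i,t}-H|$.

Under $\E^\omega$, the same estimates hold uniformly, with $\nabla^2h^\omega(x^\omega)$ as the limit of $X_{i,t}$. By Lemma \ref{lem:tilt}, this matrix differs from $H$ by at most $C|\omega|^\gamma$, which is negligible.
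\end{proof}

\end{document}
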